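# Mining Minimum and Tight Acyclic Process Models from Workflow Logs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agrawal, Gunopulos and Leymann gave an $O(mn^3)$ algorithm for mining a conformal graph from $m\ge n$ executions of an acyclic process with $n$ activities, when executions may skip activities. It guarantees neither few edges nor few extraneous executions. In the same model, we decide whether a conformal graph exists and, if so, construct two of them in $O(mn^2)$ time, or $O(mn^{1.63})$ time with fast matrix multiplication. The first has the minimum number of edges. The second has an inclusion-minimal set of extraneous executions. Each permits at most $Z^6$ executions, where $Z$ is the least number permitted by any conformal graph. For some constant $\gamma>0$, no polynomial algorithm guarantees $Z^{1+\gamma}$ unless P = NP.

## 1 Introduction

A workflow system needs a model of the process that it runs, and such a model is often easier to extract from records than to write by hand. Agrawal, Gunopulos and Leymann [AGL98] formulated this task as the search for a *conformal graph*. The paths of this graph must express exactly the dependencies in the log, and the graph must permit every logged execution. Any other execution that it permits is *extraneous*.

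When every execution contains every activity, their Theorem 4 finds the conformal graph with the fewest edges in $O(mn^2)$ time. Their main result, Theorem 5, treats acyclic processes in which activities may be skipped. There the time rises to $O(mn^3)$ and the guarantee on edges is lost. They also leave open how to define and efficiently minimize extraneous behavior.

**Contribution** We strengthen their Theorem 5 in both output and running time. For any log without repeated activities in an execution, we decide whether an acyclic conformal graph exists. If one does, we construct conformal graphs $G_1$ and $G_2$ with the following properties.

- *Minimality*: $G_1$ has the fewest edges of any conformal graph (Theorem 3). The algorithm of [AGL98] can exceed this number by a factor $\Omega(n)$.
- *Tightness*: No conformal graph permits a proper subset of the executions of $G_2$ (Theorem 4). In particular, $G_2$ has no extraneous executions whenever that is achievable.
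- *Approximation*: Each graph permits at most $Z^6$ executions, logged ones included, where $Z$ is the minimum over all conformal graphs (Theorem 8).
- *Speed*: For $m\ge n$, both are found deterministically in $O(mn^2)$ time, or $O(mn^{1.63})$ time with fast matrix multiplication (Theorem 12).

Two graphs are needed because minimality and tightness can be incompatible.

We also prove that approximating the least number of extraneous executions within a factor $2^{\gamma n}$ is NP-hard for some $\gamma>0$ (Theorem 9). The open problem of [AGL98] therefore has a positive answer if extraneous executions are compared by inclusion, and a negative one, unless P = NP, if they are counted. Finally, for $m=\Theta(n)$, finding a conformal graph with the fewest edges has the same time exponent as the dominance product (Theorem 10).

**Related research** Greco, Guzzo, Pontieri and Saccà [GGPS06] measure a model by its extraneous executions. They consider unions of schemas obtained by clustering the log, show that exact discovery is intractable, and give a greedy method. Our hardness result concerns a single conformal graph and also excludes approximation. Discovery under prescribed precedence constraints is classified in [GGLP15]. For directly-follows graphs, which do not express concurrency, sound filtering with the fewest edges is NP-hard; see [Klu26].

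Asking for an inclusion-minimal language is an established idea in inductive inference [Ang80] and in the discovery of Petri nets from regions [BDLM07]. Theorem 5 below provides a characteristic sample in the sense that originates with Gold [Gol78].

The closest combinatorial problem is network construction with ordered constraints, due to Huang, Janardhanan and Reyzin [HJR17]. Every vertex after the first in each given sequence needs an edge from an earlier one. They obtain logarithmic hardness of approximation from hitting set, and our reductions borrow their way of encoding sets as sequences. Our edge problem is tractable because all executions share their first activity. We know of no earlier polynomial algorithm with any of the first three guarantees above when activities may be skipped.

**Organization of the paper** Section 2 fixes the model. Sections 3 and 4 construct the two graphs, and Section 5 bounds their numbers of executions. Section 6 gives lower bounds, and Section 7 considers a stricter notion of consistency. Section 8 is a summary. The Appendix contains the faster implementations.

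## 2 Process model

Let $V$ be a set of $n$ activities, including an initiating activity $s$ and a different terminating activity $t$. An *execution* is a sequence of distinct activities that begins with $s$ and ends with $t$. We also treat it as a set. A *log* $L$ is a set of $m$ executions in which every activity occurs at least once. Running times assume $m\ge n$; otherwise replace $m$ by $n$.

A *model graph* is a directed acyclic graph on $V$ whose only source is $s$ and whose only sink is $t$. We write $N_G(v)$ for the set of in-neighbors of $v$, and $G[R]$ for the subgraph induced by $R$.

**Definition 1 (Dependence)** Write $u\to v$ if $u$ occurs before $v$ in some logged execution and after $v$ in none. Write $u\prec v$ if a sequence of $\to$ steps leads from $u$ to $v$, but none leads from $v$ to $u$.

The relation $\prec$ is a strict partial order with least element $s$ and greatest element $t$. An execution *respects* an order if it never lists a larger element before a smaller one.

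**Definition 2 (Consistency)** A model graph $G$ *permits* an execution $R$ if $R$ respects the reachability order of $G$ and every activity of $R$ is reachable from $s$ in $G[R]$. The set of permitted executions is $\mathrm{Ex}(G)$.

**Definition 3 (Conformal and tight graphs)** A model graph $G$ is *conformal* if its reachability order is $\prec$ and $L\subseteq\mathrm{Ex}(G)$. Its extraneous executions are those in $\mathrm{Ex}(G)\setminus L$. A conformal graph $G$ is *tight* if no conformal $G'$ has $\mathrm{Ex}(G')\subsetneq\mathrm{Ex}(G)$.

Apart from tightness, these are Definitions 3–7 of [AGL98] for acyclic processes. As there, a dependency in a graph is a path, and an executed activity need not reach $t$ inside $G[R]$. Section 7 adds the latter requirement.

One convention needs comment. Following the examples of [AGL98], we require $u$ and $v$ to occur together for $u\to v$. Their Algorithm 2 can then lose a dependency: on their log $\{ABCF,ACDF,ADEF,AECF\}$ we have $B\prec D$, but its output has no path from $B$ to $D$. One could instead define $\prec$ by first deleting the $\to$ steps inside strongly connected components, as that algorithm does. All our theorems hold for this choice too. Our algorithms work for any partial order with extremes $s$ and $t$. The logs that we construct each include an execution with all activities, so on them the two choices agree.

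Let $P(v)=\{u:u\prec v\}$, and let $C(v)$ be the set of maximal elements of $P(v)$. The *cover edges* $(u,v)$, $u\in C(v)$, form the transitive reduction of $\prec$ [AGU72].

**Lemma 1** *(a) A model graph $G$ permits $R$ if and only if $R$ respects its reachability order and meets $N_G(v)$ for every $v\in R\setminus\{s\}$.*

*(b) A conformal graph exists if and only if every logged execution respects $\prec$. In that case $G$ is conformal if and only if $C(v)\subseteq N_G(v)\subseteq P(v)$ for all $v$ and, for $v\ne s$, the set $N_G(v)$ meets every logged execution containing $v$.*

**Proof:** A vertex other than $s$ that is reachable in $G[R]$ has an in-neighbor there. Conversely, if every vertex of $R\setminus\{s\}$ has one, then by acyclicity a backward walk in $G[R]$ ends at $s$. This proves (a).

The reachability order is $\prec$ exactly when all edges belong to $\prec$ and all cover edges are present. With (a), this gives the characterization in (b) and the necessity of respecting $\prec$. For existence, take $N_G(v)=P(v)$, which contains $s$ whenever $v\neq s$. □

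Thus adding edges of $\prec$ to a conformal graph can only enlarge $\mathrm{Ex}(G)$. Also, a conformal graph permits each of its paths from $s$ to $t$ and every linear extension of $\prec$.

**Lemma 2** *If $G$ and $G'$ are conformal and $\mathrm{Ex}(G')\subseteq\mathrm{Ex}(G)$, then every path in $G'$ from $s$ to $v\ne s$ meets $N_G(v)$.*

**Proof:** Extend the path to $t$ in $G'$. The resulting execution is permitted by $G'$, hence by $G$, and so meets $N_G(v)$. Since $N_G(v)\subseteq P(v)$, it does so before $v$. □

**Numbering the activities.** Fix a longest chain $M=\{c_1\prec\dots\prec c_h\}$. Then $c_1=s$, $c_h=t$, and each $(c_i,c_{i+1})$ is a cover edge. Let $r(x)=\max\{i:c_i\preceq x\}$. Sort the activities lexicographically by $(r(x),|P(x)|)$, breaking ties arbitrarily, and call the resulting linear order $<$. Then

$$x\prec y\ \Longrightarrow\ x<y, \tag{1}$$

$$z\in M\text{ and }z\le x\ \Longrightarrow\ z\preceq x. \tag{2}$$

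Indeed, $x\prec y$ gives $r(x)\le r(y)$ and $|P(x)|<|P(y)|$, while $c_i\le x$ gives $i\le r(x)$. From now on, the maximum of a set of activities refers to $<$.

Both algorithms begin with the same *preprocessing*. It computes $\prec$, stops if some logged execution does not respect $\prec$, and otherwise computes the sets $C(v)$ and the order $<$. Scanning all pairs in each execution and using cubic transitive closure and reduction takes $O(mn^2)$ time. In Sections 3–5 we assume that a conformal graph exists.

## 3 Finding a graph with the fewest edges

Call a logged execution $R$ *uncovered at* $v$ if $v\in R\setminus\{s\}$ and $R\cap C(v)=\emptyset$. Call $v$ *deficient* if such an execution exists. For deficient $v$, let $K(v)$ consist of the members of $P(v)$ that occur in every execution uncovered at $v$.

Since $s\in K(v)$, a single edge repairs all these executions at once. We start that edge as late as possible, which is what limits the extraneous executions.

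**Algorithm 1 (Minimum DAG)**

1. Preprocess the log and start with the cover edges.
2. For each deficient $v$, add the edge $(a(v),v)$, where $a(v)=\max K(v)$.
3. Return the resulting graph $G_1$.

**Theorem 3** *Algorithm 1 finds a conformal graph with the minimum number of edges in $O(mn^2)$ time. This number is $\kappa+d$, where $\kappa$ counts cover edges and $d$ counts deficient activities. No other conformal graph $G'$ with this many edges has $\mathrm{Ex}(G')\subseteq\mathrm{Ex}(G_1)$.*

**Proof:** By Lemma 1, $G_1$ is conformal. By the same lemma, every conformal graph contains the cover edges and a further edge into each deficient activity. So the minimum is $\kappa+d$.

Suppose that $G'$ attains it and that $\mathrm{Ex}(G')\subseteq\mathrm{Ex}(G_1)$. Besides the cover edges, $G'$ has exactly one edge $(a',v)$ for each deficient $v$, and Lemma 1 gives $a'\in K(v)$. Take $R$ uncovered at $v$, a path from $s$ to $a'$ in $G'[R]$, and the edge $(a',v)$. By Lemma 2 this path meets $C(v)\cup\{a(v)\}$. It avoids $C(v)$, so it contains $a(v)$, and $a(v)\preceq a'$. By (1) and the choice of $a(v)$, we get $a'=a(v)$. Hence $G'=G_1$.

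Testing a pair $(R,v)$ and updating $K(v)$ takes $O(n)$ time, and there are at most $mn$ pairs. □

**Example 1** Consider the three executions
$$s\,a_1\cdots a_k\,c\,b_1\cdots b_k\,t,\qquad s\,a_k\cdots a_1\,c\,b_k\cdots b_1\,t,\qquad s\,a_1\cdots a_k\,b_1\cdots b_k\,t.$$
There are $4k$ cover edges, and only the $b_j$ are deficient, so $G_1$ has $5k$ edges. Algorithm 2 of [AGL98] keeps the transitive reduction of every execution's induced subgraph. The third execution contributes all edges $(a_i,b_j)$, for a total of $k^2+4k$.

## 4 Finding a tight graph

For $R\in L$ and $v\in R\setminus\{s\}$, put $\ell(R,v)=\max(R\cap P(v))$. The next algorithm adapts the classical rule for piercing intervals at their right endpoints.

**Algorithm 2 (Tight DAG)**

1. Preprocess the log and set $N(v)=C(v)$ for every $v$.
2. Visit the pairs $(R,v)$ in nondecreasing order of $\ell(R,v)$. Whenever $R\cap N(v)=\emptyset$, insert $\ell(R,v)$ into $N(v)$.
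3. Return the graph $G_2$ with in-neighbor sets $N(v)$.

**Theorem 4** *Algorithm 2 finds a tight conformal graph in $O(mn^2)$ time. Moreover, every conformal $G'$ with $\mathrm{Ex}(G')\subseteq\mathrm{Ex}(G_2)$ contains all edges of $G_2$.*

**Proof:** Lemma 1 shows that $G_2$ is conformal. Let $G'$ be as stated. It contains the cover edges, so consider an edge $(u,v)$ inserted on account of an execution $R$. Just before the insertion, $R$ missed $N(v)$. Every later insertion into $N(v)$ is a member of $P(v)$ larger than $u=\ell(R,v)$, and so is not in $R$. Therefore
$$R\cap N_{G_2}(v)=\{u\}.$$
Since $G'$ is conformal, $G'[R]$ has a path from $s$ to $v$. Let $(w,v)$ be its last edge. By Lemma 2 the path contains $u$, so $u\preceq w$. But $w\in R\cap P(v)$, so $w\le u$. By (1), $w=u$, and $(u,v)$ is an edge of $G'$.

Thus $G'$ contains $G_2$. This implies $\mathrm{Ex}(G')\supseteq\mathrm{Ex}(G_2)$, so $G_2$ is tight.

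Computing $\ell$ and making the test in step 2 take $O(n)$ time per pair. The pairs are ordered by bucket sort. □

**Example 2** For the log $\{sxygvt,\ sxvt,\ syvt\}$, the order $\prec$ is total. The only conformal graph with the fewest edges adds $(s,y)$ and $(s,v)$ to the cover edges. Algorithm 2 adds $(s,y)$, $(x,v)$ and $(y,v)$ instead. This excludes $svt$ and permits nothing new. So no graph for this log is both minimum and tight.

Algorithm 2 also recovers the behavior of any model graph from a small sample, and further correct executions do not disturb the result.

**Theorem 5** *Every model graph $H$ has a set $L_H\subseteq\mathrm{Ex}(H)$ of at most $n+|E(H)|$ executions with the following property. If $L_H\subseteq L\subseteq\mathrm{Ex}(H)$, then $G_2$ is a subgraph of $H$ and $\mathrm{Ex}(G_2)=\mathrm{Ex}(H)$.*

**Proof:** For as long as possible, delete from $H$ an edge outside its transitive reduction whose removal leaves $\mathrm{Ex}(H)$ unchanged. It suffices to prove $G_2=H$ for the graph that remains.

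For each activity $x$, put in $L_H$ a topological order of $H$ in which $x$ is preceded only by its ancestors. These executions show every incomparable pair in both orders. Hence $\prec$ is the reachability order of $H$ for every $L$ as stated.

Let $(u,v)$ be a non-cover edge of $H$. Its removal loses an execution, so some $R\in\mathrm{Ex}(H)$ contains $v$ and has $R\cap N_H(v)=\{u\}$. Join a path from $s$ to $u$ in $H[R]$, the edge $(u,v)$, and a path from $v$ to $t$. Put the resulting execution $R_{uv}$ in $L_H$. It satisfies $R_{uv}\cap N_H(v)=\{u\}$ and $\ell(R_{uv},v)=u$.

Suppose inductively that, before the pairs with $\ell=u$ are visited, $N(v)$ consists of $C(v)$ and the members of $N_H(v)$ smaller than $u$. If a pair $(R,v)$ inserts $u$, then $R$ meets $N_H(v)$ in some $w\le u$ outside $N(v)$, so $w=u$. Conversely, if $u\in N_H(v)\setminus C(v)$, the pair $(R_{uv},v)$ ensures that $u$ is inserted. This completes the induction. □

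**Example 3** Let $H$ be the union of the paths $savt$ and $suwvt$, and let $L=\mathrm{Ex}(H)$. Both of our algorithms return $H$. Because $sauvt\in L$, Algorithm 2 of [AGL98] adds $(u,v)$ and permits the extraneous execution $suvt$.

## 5 Bounding the number of executions

Tightness compares $G_2$ only with graphs whose execution sets are contained in its own. We now compare both outputs with an arbitrary conformal graph $G'$. The idea is to encode the way an execution skips parts of the chain $M$ by four executions of $G'$.

**Lemma 6** *Let $G$ be $G_1$ or $G_2$, and let $z\in M$ and $z\prec v$. If $G$ has a path from $s$ to $v$ avoiding $z$, then so does every conformal graph $G'$.*

**Proof:** Let $y$ be the first vertex on the path with $z\prec y$. Then $y\ne s$; let $x$ be the vertex before it. We do not have $z\preceq x$, so $x<z$ by (2). It suffices to reach $y$ from $s$ in $G'$ while avoiding $z$, because $y\preceq v$ and every path from $y$ to $v$ avoids $z$.

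If $(x,y)$ is a cover edge, append it to any path from $s$ to $x$ in $G'$. That path avoids $z$, since $z\not\preceq x$.

Otherwise, some logged execution $R$ contains $y$ but not $z$:

- If $G=G_1$, then $x=\max K(y)$. So $z\in P(y)\setminus K(y)$, and some execution uncovered at $y$ omits $z$.
- If $G=G_2$, then $x=\ell(R,y)$ for some logged $R$ containing $y$. Since $z\in P(y)$ and $z>x$, this $R$ omits $z$.

In both cases $G'[R]$ contains the required path. □

For the rest of this section, identify $c_i$ with its index $i$. A *bypass* from $a$ to $b$ is a path in $G'$ between these members of $M$ with no inner vertex in $M$.

**Lemma 7** *Let $1<z_1<b_1<z_2<b_2<\dots<z_k<b_k\le h$. Suppose that, for every $j$, there is a bypass from some $a_j<z_j$ to $b_j$. Then there are $R_0,R_1\in\mathrm{Ex}(G')$ with*
$$M\setminus(R_0\cap R_1)=\bigcup_j\,[z_j,b_j).$$
*In particular, the pair $(R_0,R_1)$ determines all the $z_j$ and $b_j$.*

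**Proof:** Color the intervals with 0 and 1 from left to right. If $a_j$ lies in an interval, that interval is already colored, and we give $[z_j,b_j)$ the other color. Otherwise we color it arbitrarily.

To form $R_i$, delete from $M$ the intervals of color $i$, add the inner vertices of their bypasses, and list the result in the order $<$. It contains $s$ and $t$. It also contains the whole bypass of every interval of color $i$: the end $b_j$ lies in no interval, and $a_j$ lies in none of color $i$.

Each added inner vertex therefore has an in-neighbor in $R_i$. A retained vertex $b>1$ of $M$ either has $b-1\in R_i$, and uses a cover edge, or is the end of one of these bypasses. By Lemma 1, $R_i\in\mathrm{Ex}(G')$.

The displayed identity holds by construction. The intervals are pairwise non-adjacent, so their union determines them. □

**Theorem 8** *Let $Z$ be the minimum of $|\mathrm{Ex}(G')|$ over all conformal graphs $G'$. Then $|\mathrm{Ex}(G_1)|\le Z^6$ and $|\mathrm{Ex}(G_2)|\le Z^6$.*

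**Proof:** Fix $G'$ attaining $Z$. Let $G$ be $G_1$ or $G_2$, and let $R\in\mathrm{Ex}(G)$. Write $M\setminus R$ as a union of maximal intervals $[z_j,w_j)$, so that
$$1<z_1<w_1<\dots<z_k<w_k\le h.$$
For every $z\in[z_j,w_j)$, the graph $G[R]$ has a path from $s$ to $w_j$ avoiding $z$. By Lemma 6, so does $G'$. This path contains a bypass from some $a<z$ to some $b$ with $z<b\le w_j$.

We use this twice. Taking $z=z_j$ gives intervals $[z_j,b_j)$ with $b_j\le w_j$. Lemma 7 then gives two executions of $G'$ that determine all the $z_j$. Taking $z=w_j-1$ gives the intervals $[w_j-1,w_j)$, and two executions of $G'$ that determine all the $w_j$. Hence $R\cap M$ has at most $Z^4$ possible values.

Let $e$ be the number of linear extensions of $\prec$. They are all permitted by $G'$, so $e\le Z$. Group the activities by the length of a longest chain ending at them. This gives $h$ nonempty antichains, of sizes $n_1,\dots,n_h$, and listing them in turn with arbitrary internal orders gives linear extensions. Thus
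$$2^{n-h}=\prod_i2^{n_i-1}\le\prod_i n_i!\le e\le Z.$$
So the set $R\setminus M$ has at most $Z$ possible values.

Finally, an ordering of a subset that respects $\prec$ extends to a linear extension of $\prec$. Each set of activities therefore has at most $e\le Z$ such orderings. Multiplying the three bounds proves the theorem. □

## 6 Lower bounds

The last step of that proof also shows that every conformal graph permits at most $2^nZ$ executions. We now show that an exponential ratio is unavoidable in polynomial time, and that the exponent in Theorem 8 cannot be brought arbitrarily close to 1. We use two published results.

- *Bounded three-dimensional matching* [Pet94]. There are constants $\Delta$ and $\delta>0$ for which the following is NP-hard. Given triples in $J\times X_1\times X_2$, where the three sets are disjoint and have size $q$ and each element lies in at most $\Delta$ triples, distinguish instances with $q$ disjoint triples from those with at most $(1-\delta)q$ disjoint triples.
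- *Harris's inequality* [Har60]. If $W$ is a uniformly random subset of a finite set and $f_1,\dots,f_k$ are nonnegative increasing functions of $W$, then $\mathbb E\prod_i f_i\ge\prod_i\mathbb E f_i$.

Put $J=\{1,\dots,q\}$ and $X=X_1\cup X_2=\{x_1,\dots,x_{2q}\}$. Let $\mathcal F_j$ be the family of pairs in $X$ that form a triple with $j$. We may assume that it is nonempty. A *selection for $j$* is a set obtained by choosing one element from each pair of $\mathcal F_j$. There are at most $2^\Delta$ selections for $j$.

A set meets every selection for $j$ if and only if it contains a pair of $\mathcal F_j$. Indeed, if it contains none, we can choose from each pair an element outside it.

**Theorem 9** *There is a constant $\gamma>0$ such that, unless P = NP, no polynomial algorithm for finding a conformal graph $G$ has any one of the following guarantees, even on logs for which $\prec$ is total and a conformal graph exists:*

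1. $|\mathrm{Ex}(G)|\le2^{\gamma n}Z$;
2. $|\mathrm{Ex}(G)|\le Z^{1+\gamma}$;
3. *$G$ has at most $2^{\gamma n}$ times the minimum number of extraneous executions.*

**Proof:** When $\prec$ is total we have $Z\le2^n$, so guarantee 2 implies guarantee 1. Guarantee 3 does too, since $m+2^{\gamma n}(Z-m)\le2^{\gamma n}Z$. It remains to rule out guarantee 1.

Given a matching instance, take the $n=4q+2$ activities
$$s,\ x_1,\dots,x_{2q},\ g_1,v_1,\dots,g_q,v_q,\ t.$$
The log consists of this whole sequence and the following subsequences:

- $st$, all $sxt$ for $x\in X$, and all $sg_jt$;
- $sYv_jt$ for every $j$ and every selection $Y$ for $j$.

The order $\prec$ is the displayed total order, and every logged execution respects it.

For a choice $F=(F_j)$ of pairs $F_j\in\mathcal F_j$, define $G_F$ as follows. It has the cover edges, the edges from $s$ to $t$, to every $x\in X$ and to every $g_j$, and the edges from both members of $F_j$ to $v_j$. By Lemma 1 it is conformal.

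Fix the set $W\subseteq X$ that an execution of $G_F$ contains. For each $j$, the execution may contain neither of $g_j,v_j$, or $g_j$ alone, or both. It may contain $v_j$ alone exactly when $W$ meets $F_j$. Hence
$$|\mathrm{Ex}(G_F)|=4^q\,\mathbb E\prod_j f_j(W),\qquad f_j(W)=4-\mathbf 1[W\cap F_j=\emptyset].$$
Each $f_j$ is increasing and has mean $15/4$. If there are $q$ disjoint triples, their pairs make the $f_j$ independent, and so $Z\le15^q$.

Now let $G$ be any conformal graph. The executions of the first kind force the edges from $s$ listed above. Those of the second kind force $N_G(v_j)$ to contain $s$ or a pair of $\mathcal F_j$. Let $F_j$ be such a pair, or any pair of $\mathcal F_j$ if $s\in N_G(v_j)$. By Lemma 1, $\mathrm{Ex}(G)\supseteq\mathrm{Ex}(G_F)$.

Greedily choose a maximal family of disjoint couples $\{j,j'\}$ with $F_j\cap F_{j'}\ne\emptyset$, and let $p$ be their number. The remaining $q-2p$ indices give disjoint triples. For each chosen couple,
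$$\mathbb E f_jf_{j'}=14+2^{-|F_j\cup F_{j'}|}\ge\frac{226}{16}=\frac{226}{225}\Big(\frac{15}4\Big)^2.$$
Apply Harris's inequality to these $p$ products and the remaining single factors. It gives
$$|\mathrm{Ex}(G)|\ge15^q\,(226/225)^p.$$

Choose $\gamma>0$ with $2^{6\gamma}<(226/225)^{\delta/2}$. If the instance has $q$ disjoint triples and $G$ satisfies guarantee 1, then $n\le6q$ gives $p<\delta q/2$. We thus obtain more than $(1-\delta)q$ disjoint triples from $G$ in polynomial time, which distinguishes the two cases. □

We turn to running time. The Boolean *dominance product* of two $n\times n$ integer matrices $A,B$ has a 1 in position $(i,j)$ exactly when $A_{ik}<B_{kj}$ for some $k$.

**Theorem 10** *For every $\beta>2$, the following are equivalent.*

1. *The dominance product can be computed in $O(n^\beta)$ time.*
2. *For logs with $m\le n$, a conformal graph with the fewest edges can be found, when one exists, in $O(n^\beta)$ time.*
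3. *For logs with $m\le n$ in which every execution contains every activity, some conformal graph can be found in $O(n^\beta)$ time.*

**Proof:** The Appendix shows that 1 implies 2. In the logs of statement 3, the order $\prec$ is the intersection of the logged linear orders. So a conformal graph exists, and 2 implies 3.

Assume 3. Given $A$ and $B$, use the executions
$$s\,b_1\cdots b_n\,a_1\cdots a_n\,t\qquad\text{and}\qquad s\,b_n\cdots b_1\,a_n\cdots a_1\,t.$$
For each $k$, add an execution that sorts the inner activities by increasing key. Here $a_i$ has key $A_{ik}$, $b_j$ has key $B_{kj}$, and the $b$'s come first in ties. This log has $2n+2$ activities and at most $n+2$ executions, and is built in $O(n^2\log n)$ time.

We have $b_j\prec a_i$ exactly when entry $(i,j)$ of the product is 0. The first two executions exclude every other kind of dependency between inner activities, so each of these dependencies is a cover edge. The product can therefore be read from the edges of any conformal graph. □

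## 7 Requiring every activity to reach the end

Call a conformal graph $G$ *strongly conformal* if, for each $R\in L$, every activity of $R$ also reaches $t$ in $G[R]$. Equivalently, every activity of $R$ other than $t$ has an out-neighbor in $R$. This requirement is absent from [AGL98]. Adding it makes exact minimization hard, but Algorithm 1 still gives an approximation.

**Theorem 11** *If a conformal graph exists, a strongly conformal graph with at most $3/2$ times the minimum number of edges can be found in $O(mn^2)$ time. Finding the minimum is NP-hard.*

**Proof:** Run Algorithm 1 on the reversed log, reverse its edges, and take the union with $G_1$. The union is strongly conformal. If the reversed log has $d'$ deficient activities and $D=\max(d,d')$, the union has at most $\kappa+2D$ edges. By Theorem 3, applied in both directions, the optimum is at least $\kappa+D$. Since $D\le n-1\le\kappa$, the ratio is at most $3/2$.

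For hardness, take the sequence of activities in Theorem 9 and insert a new activity $x'$ directly after each $x\in X$. Log the whole sequence and, for all $x$ and $j$, these subsequences:

- $sxx't$, $sx't$, $sg_jt$ and $sg_jv_jt$;
- $s\,x\,g_1v_1\cdots g_qv_q\,t$;
- $sY^+v_jt$ for each selection $Y$ for $j$, where $Y^+=Y\cup\{y':y\in Y\}$.

Every strongly conformal graph contains the set $E_0$ consisting of the cover edges and all edges $(s,x)$, $(s,x')$, $(x',t)$, $(s,g_j)$, $(g_j,t)$ and $(v_j,t)$. The executions of the second kind force a further edge out of each $x$. So at least $|E_0|+2q$ edges are needed.

If equality holds, the edges outside $E_0$ consist of one edge out of each $x\in X$. The executions of the third kind then force the in-neighbors of each $v_j$ to contain a pair of $\mathcal F_j$. These pairs are disjoint, so there are $q$ disjoint triples.

Conversely, given $q$ disjoint triples with pairs $F_j$, add to $E_0$ the edges $(x,v_j)$ for $x\in F_j$. In every logged execution, each $x$ is accompanied by $x'$ or by all the $v_j$, and each $v_j$ by $g_j$ or a member of $F_j$. The set $E_0$ supplies all other required neighbors. The graph is therefore strongly conformal, with $|E_0|+2q$ edges. □

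## 8 Summary

For acyclic processes in the model of [AGL98], skipped activities need not cost either speed or minimality. When a conformal graph exists, $O(mn^2)$ time suffices to find one with the fewest edges, and also one with an inclusion-minimal set of extraneous executions. Both permit at most $Z^6$ executions, while guaranteeing $Z^{1+\gamma}$ is NP-hard for some $\gamma>0$.

The best exponent between $1+\gamma$ and 6 remains open. We have not treated cycles, noise or the learning of edge conditions, and we report no experiments.

## A Using fast matrix multiplication

Let $\omega\in(2,3]$ be any constant such that $n\times n$ zero-one matrices can be multiplied over the integers in $O(n^\omega)$ time. By [Ope26], every $\omega>9/4$ in this range qualifies. Matoušek [Mat91] computes the dominance product in $O(n^{(3+\omega)/2})$ time.

**Theorem 12** *For $m\ge n$, Algorithms 1 and 2 can be implemented in $O(mn^{(1+\omega)/2})$ time, and hence in $O(mn^{1.63})$ time. More generally, if the dominance product takes $O(n^\beta)$ time with $\beta>2$, then Algorithm 1 takes $O(mn^{\beta-1})$ time.*

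**Proof:** A Boolean product is a dominance product, since $1-a<b$ for bits $a,b$ exactly when $a=b=1$. So it takes $O(n^\beta)$ time, and so does transitive closure [FM71].

*Preprocessing.* Split the log into $\lceil m/n\rceil$ batches of at most $n$ executions. For a batch, let $A_{uk}$ be the position of $u$ in its $k$th execution, or $n+1$ if $u$ is absent. Let $B_{kv}$ be the position of $v$, or 0 if $v$ is absent. The dominance product tells whether $u$ occurs before $v$ somewhere in the batch. Combining the batches gives $\to$, and transitive closure gives $\prec$.

One further Boolean product identifies the cover edges. The existence test, a longest chain and the numbering then take $O(n^2)$ time. The total is $O(mn^{\beta-1})$.

*Algorithm 1.* Let $T$ be the $m\times n$ incidence matrix of the log. Regard $C$, $P$ and $N$ as Boolean matrices whose columns are the sets $C(v)$, $P(v)$ and $N(v)$. The product $TC$ yields the matrix $U$ that records whether $R$ is uncovered at $v$. Let $\overline T$ be the complement of $T$. For deficient $v$,
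$$K(v)=\{u\in P(v):(\overline T^{\,\top}U)_{uv}=0\}.$$
Each of these two products splits into $\lceil m/n\rceil$ square ones. This proves the bound $O(mn^{\beta-1})$, and we may take $\beta=(3+\omega)/2$.

*Algorithm 2.* We use the block method for maximum witnesses [CKL07]. Divide the order $<$ into blocks of $b$ consecutive activities, the last possibly shorter. For a block $Q$, the Boolean product $T_{*,Q}P_{Q,*}$ tells which sets $R\cap P(v)$ meet $Q$. Cut into $b\times b$ pieces, it takes $O(mnb^{\omega-2})$ time. For each pair $(R,v)$, record the last block that is met, and scan it to find $\ell(R,v)$ in $O(b)$ time.

Now carry out step 2 block by block. Maintain the Boolean matrix $TN$ as it stands at the start of the current block $Q$; initially it is $TC$. All insertions since that moment lie in $Q$. A test of $R\cap N(v)=\emptyset$ therefore needs one lookup and a scan of $Q$. At the end of the block, update the matrix by a Boolean OR with $T_{*,Q}N_{Q,*}$.

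There are $O(n/b)$ block products and at most $mn$ pairs, so the time is $O(mn^2b^{\omega-3}+mnb)$. For $b=\lceil n^{1/(4-\omega)}\rceil$ this is $O(mn^{1+1/(4-\omega)})$. Finally,
$$1+\frac1{4-\omega}\le\frac{1+\omega}2,$$
because this inequality is equivalent to $(\omega-2)(3-\omega)\ge0$. □
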